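# AN INFEASIBLE FULL NT-STEP METHOD FOR CONE-ANGLE AND GENERALIZED EIGENVALUE MINIMIZATION, WITHIN A DOUBLE LOGARITHM OF THE CONVEX ITERATION BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasibility problems over symmetric cones whose constraints loosen, in the order of the cone, as a parameter $t$ grows, and we seek the least feasible $t$. Examples are minimizing the angles of circular cones and minimizing a largest generalized eigenvalue. Given bounds on the data and on a solution, our infeasible interior-point method attains the least $t$ up to $\epsilon$, with residuals at most $\epsilon$, in $O(\sqrt r\,\Lambda\log\Lambda)$ full Nesterov-Todd steps. Here $r$ is the total rank of the cones, and $\Lambda$ is logarithmic in the given bounds and in $1/\epsilon$. Bisection gives $O(\sqrt r\,\Lambda^2)$, and the short-step method of centers can need $\Omega(r\Lambda)$ steps. No continuity in $t$ is assumed.

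*Mathematics Subject Classification.* 90C51, 90C32.

*Key words and phrases.* Circular cone, generalized eigenvalue problem, fractional programming, Euclidean Jordan algebra, infeasible interior-point methods.

## 1. Introduction

In circular optimization (CO) the variable ranges over a product $Q_\theta=Q_{\theta_1}^{n_1}\times\cdots\times Q_{\theta_N}^{n_N}$ of cones
$$Q_{\theta_j}^{n_j}=\{(x_0^j;\bar x^j):\ x_0^j\ge\cot(\theta_j)\|\bar x^j\|\},\qquad \theta_j\in(0,\tfrac\pi2),$$
whose angles are given. Suppose instead that we ask for the least $t$ such that $Ax=b$ has a solution in the cones with tangents $t\tan\theta_j$. For contact forces, this asks for the least friction that can carry a load. The problem is convex for each $t$, but not jointly in $(x,t)$.

We treat it as a case of the following problem. Let $K_1,K_2$ be the cones of squares of Euclidean Jordan algebras $V_1,V_2$ of ranks $r_1,r_2$. For $t\in[0,1]$ consider
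$$Ax=b,\qquad C(t)x+c(t)\in K_2,\qquad x\in K_1,\qquad \operatorname{tr}(x)\le\xi,\tag{$P_t$}$$
where $A:V_1\to\mathbb R^m$ and $C(t):V_1\to V_2$ are linear and $\xi>0$. We assume that
$$(C(t')-C(t))K_1\subseteq K_2,\qquad c(t')-c(t)\in K_2\qquad(t\le t').\tag{1}$$
The aim is to find $t^*=\inf\{t:(P_t)\text{ is feasible}\}$.

Let $\Gamma\ge1$ be a known bound on $\|Ax-b\|$ and on the absolute eigenvalues of $C(t)x+c(t)$, valid for all $t$ and all $x\in K_1$ with $\operatorname{tr}(x)\le\xi$. For $0<\epsilon\le1$, such an $x$ is an *$\epsilon$-solution* of $(P_t)$ if
$$\|Ax-b\|\le\epsilon,\qquad C(t)x+c(t)+\epsilon e\in K_2.$$
We put
$$r:=r_1+r_2+3,\qquad \Lambda:=\log(48\Gamma/\epsilon).$$
This class also contains generalized linear-fractional programming and the generalized eigenvalue problem of control theory [4], on bounded domains.

For fixed $t$ the problem is well understood. Nesterov and Todd [17] introduced the scaling now known as NT-scaling, and Schmieta and Alizadeh [21] analyzed primal-dual methods in Jordan algebras. Roos [19, 20] designed infeasible interior-point methods (IIPMs) with full steps. Kheirfam and Wang [12] obtained such a method for CO with $O(N\log\frac1\epsilon)$ iterations. Homogeneous models need only $O(\sqrt r\log\frac1\epsilon)$ iterations; see Nesterov, Todd and Ye [18], and Nesterov [15] for a recent related approach.

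For variable $t$ there are two main approaches. The first solves a sequence of convex problems, either by the method of Crouzeix, Ferland and Schaible [5] or by bisection, as in Agrawal and Boyd [1]. Bisection pays for one convex problem per binary digit of $t^*$, which gives $O(\sqrt r\,\Lambda^2)$ iterations. Warm-start estimates such as those of Yildirim and Wright [22] involve condition numbers of the problems.

The second approach moves $t$ inside the interior-point method. Boyd and El Ghaoui [4] and Freund and Jarre [9] studied methods of centers, and Nesterov and Nemirovskii [16] and Nemirovski [13, 14] proved polynomial bounds for fractional problems. To our knowledge, these bounds are of order at least $r\Lambda$ when the number of ratios is proportional to $r$. Example 1 below shows that short steps along the path of centers cannot do better. Thus the first approach loses a factor $\Lambda$ against the convex bound $\sqrt r\,\Lambda$, and the second loses a factor $\sqrt r$.

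Starting from the full-step scheme of [12], we reduce the loss to $\log\Lambda$. Under (1), our IIPM finds $t\le t^*+2^{-k}$ and an $\epsilon$-solution of $(P_t)$, provided $(P_1)$ is feasible, in
$$O\big(\sqrt r\,(k+\Lambda)\log(2k)\big)$$
full NT-steps (Theorem 4.5). For $k=O(\Lambda)$, the outcome of $k$ bisections is therefore obtained for the price of $O(\log 2k)$ convex problems. We count iterations in exact real arithmetic. Each iteration solves one NT linear system for one value of $t$.

The proof has two parts. First, we show that an unfinished run at $t$ is never wasted: a fixed share of its progress can be kept either for all larger parameters or for all smaller ones. Second, we arrange such runs in a recursion that advances whichever side receives the progress.

The search direction combines the raising of small complementarity products from target following [11], the one-sided correction of Ai and Zhang [2], and Darvay's square-root equation [6]. The recursion is related in spirit to searching with unreliable or partial comparisons [3, 8]. No result of these five papers is used.

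Section 2 contains the Jordan-algebraic tools. Section 3 introduces the perturbed problems and the algorithm. Section 4 contains the analysis, with the complexity bound in Subsection 4.3 and applications in Subsection 4.4. Section 5 concludes.

## 2. Euclidean Jordan algebra

Let $V$ be a Euclidean Jordan algebra of rank $r$ with identity $e$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm. The cone of squares defines the order $\preceq$, and $x\succ0$ means that $x$ is interior. The eigenvalues of $x$ are $\lambda_1(x)\le\dots\le\lambda_r(x)$. Replacing the negative ones by zero gives $x_+$. The multiplication operator and the quadratic representation are $L(x)$ and $P(x)$. A circular cone is the cone of squares of an algebra of rank two, with eigenvalues $x_0\pm\cot(\theta)\|\bar x\|$ [12].

We use the following standard facts [7, 10, 21].

- $L(a)$ is self-adjoint, with spectrum in $[\lambda_1(a),\lambda_r(a)]$, and $\exp L(a)=P(\exp(a/2))$.
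- For $a\succ0$, $P(a)$ is a self-adjoint automorphism of the cone. Moreover, $(P(a)x)^{-1}=P(a^{-1})x^{-1}$ and $\det(P(a)x)=\det(a)^2\det(x)$.
- If $x\preceq y$, then $\lambda_i(x)\le\lambda_i(y)$ for all $i$. If also $x\succ0$, then $y^{-1}\preceq x^{-1}$.
- The function $\log\det x$ is concave on $x\succ0$, with gradient $x^{-1}$.
- Any $p,q\succ0$ have a unique NT-scaling point $w\succ0$, defined by $P(w)q=p$.

For $p,q\succ0$, put $\lambda_i(p,q):=\lambda_i(P(q^{1/2})p)$.

**Lemma 2.1.** *The numbers $\lambda_i(p,q)$ are symmetric in $p,q$. They are nondecreasing and positively homogeneous in each argument. For $a\succ0$,*
$$\lambda_i(P(a)p,P(a^{-1})q)=\lambda_i(p,q).$$
*Their sum is $\langle p,q\rangle$ and their product is $\det(p)\det(q)$. Finally, $\lambda_1(p,q)\ge\mu$ if and only if $p\succeq\mu q^{-1}$.*

**Proof.** Since $P(q^{1/2})q^{-1}=e$, these numbers are the roots of $\det(p-\lambda q^{-1})$. This gives the invariance. Taking $a=w^{-1/2}$ makes the two arguments equal, which gives the symmetry. The other statements follow from the definition and the facts above. $\square$

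The rank of an element is the number of its nonzero eigenvalues.

**Lemma 2.2.** *Let $f,g\succeq0$ and $a\succ0$. Then $\operatorname{rank}(P(a)f)=\operatorname{rank}f$ and $\operatorname{rank}(f+g)\le\operatorname{rank}f+\operatorname{rank}g$.*

**Proof.** For any $z\succ0$, the polynomial $\tau\mapsto\det(z+\tau f)$ has degree $\operatorname{rank}f$, because $z$ lies between two positive multiples of $e$. The first claim follows from $\det(e+\tau P(a)f)=\det(a)^2\det(a^{-2}+\tau f)$.

The derivative of $\log\det(z+\tau g)$ in $\tau$ is $\langle(z+\tau g)^{-1},g\rangle$, which is nonincreasing in $z$. Integration gives
$$\det(e+\tau f+\tau g)\le\det(e+\tau f)\det(e+\tau g)\qquad(\tau\ge0).$$
Comparing degrees proves the second claim. $\square$

For $0\prec a\preceq a'$, define
$$\ell_i(a,a'):=-\log\lambda_i(a,(a')^{-1}),\qquad \rho(a,a'):=\sum_{i=1}^r\frac{\ell_i(a,a')}{\sqrt i}.$$
Then $\ell_1\ge\dots\ge\ell_r\ge0$. Monotonicity alone would give the next lemma with the constant $2$. The algorithm depends on having a smaller constant.

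**Lemma 2.3.** *If $0\prec a_1\preceq a_2\preceq a_3$, then*
$$\rho(a_1,a_2)+\rho(a_2,a_3)\le\sqrt2\,\rho(a_1,a_3).$$

**Proof.** By Lemma 2.1 we may assume $a_2=e$. Put $\gamma_j=\ell_j(a_1,a_3)$ for $j\le r$, and $\gamma_j=0$ for $j>r$.

Fix $n\le r$. Obtain $a_1'$ from $a_1$ by replacing all but its $n$ smallest eigenvalues by $1$. Obtain $a_3'$ from $a_3$ by replacing all but its $n$ largest eigenvalues by $1$. Then $a_1\preceq a_1'\preceq e\preceq a_3'\preceq a_3$, and
$$\sum_{i=1}^n\big(\ell_i(a_1,e)+\ell_i(e,a_3)\big)=\log\frac{\det a_3'}{\det a_1'}=\sum_{j=1}^r\ell_j(a_1',a_3').$$
By Lemma 2.2, the element $a_3'-a_1'=(a_3'-e)+(e-a_1')$ has rank at most $2n$, and so does $e-P((a_3')^{-1/2})a_1'$. Hence only the first $2n$ terms of the last sum can be nonzero. Also $\ell_j(a_1',a_3')\le\gamma_j$ by monotonicity. Thus, for every $n\le r$,
$$\sum_{i=1}^n\big(\ell_i(a_1,e)+\ell_i(e,a_3)\big)\le\sum_{i=1}^n(\gamma_{2i-1}+\gamma_{2i}).$$
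Summation by parts with the decreasing weights $i^{-1/2}$ yields
$$\rho(a_1,e)+\rho(e,a_3)\le\sum_{i=1}^r\frac{\gamma_{2i-1}+\gamma_{2i}}{\sqrt i}\le\sqrt2\sum_{j=1}^r\frac{\gamma_j}{\sqrt j}.\qquad\square$$

## 3. An infeasible algorithm

We first attach to $(P_t)$ a primal and a dual perturbed problem, which are strictly feasible for every $t$.

### 3.1. The perturbed problems

Let $E=V_1\times\mathbb R$ and $F=V_2\times\mathbb R^{1+m}$, where $\mathbb R^{1+m}$ carries the algebra of $Q_{\pi/4}^{1+m}$. From now on $V=E\times F$, which has rank $r$. For $u=(x,\tau)\in E$, define the linear map
$$M(t)u:=\frac1{2\Gamma}\Big[\big(\xi C(t)x+\operatorname{tr}(u)c(t),\ (0;\,\xi Ax-\operatorname{tr}(u)b)\big)+\frac{2\epsilon}3\operatorname{tr}(u)\,e\Big]\in F.$$
For $u\succeq0$, the element $M(t)u$ is nondecreasing in $t$ by (1). By the choice of $\Gamma$, it lies between $-\operatorname{tr}(u)e$ and $\operatorname{tr}(u)e$. By self-duality, for $y\succeq0$ the element $M(t)^*y$ is also nondecreasing in $t$, and $M(t)^*y\preceq\operatorname{tr}(y)e$.

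The feasible sets of the perturbed problems are
$$\mathcal P(t):=\{p=(u,s)\in V:\ p\succ0,\ s\preceq e+M(t)u\},$$
$$\mathcal D(t):=\{q=(z,y)\in V:\ q\succ0,\ z\preceq e-M(t)^*y\}.$$
They are convex, and
$$\mathcal P(t)\subseteq\mathcal P(t'),\qquad \mathcal D(t')\subseteq\mathcal D(t)\qquad(t\le t').\tag{2}$$
For $p\in\mathcal P(t)$ and $q\in\mathcal D(t)$ we have
$$\langle p,q\rangle=\langle u,z\rangle+\langle s,y\rangle\le\operatorname{tr}(u)+\operatorname{tr}(y).\tag{3}$$
The points $p^0=(\frac e{2r},\frac e2)$ and $q^0=(\frac e2,\frac e{2r})$ belong to $\mathcal P(t)$ and $\mathcal D(t)$ for every $t$. All $\lambda_i(p^0,q^0)$ equal $\frac1{4r}$.

The algorithm makes the iterates grow, so that the perturbation $e$ becomes negligible. Put $\epsilon_0=\epsilon/(6\Gamma)$, so that $\Lambda=\log(8/\epsilon_0)$. We call $p$ *terminal* if $\operatorname{tr}(u)\ge1/\epsilon_0$, and $q$ *terminal* if $\operatorname{tr}(y)\ge1/\epsilon_0$.

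**Lemma 3.1.** *If $p\in\mathcal P(t)$ is terminal and $u=(x,\tau)$, then $\xi x/\operatorname{tr}(u)$ is an $\epsilon$-solution of $(P_t)$. If $q\in\mathcal D(t)$ is terminal, then $(P_t)$ is infeasible.*

**Proof.** In the first case $M(t)u/\operatorname{tr}(u)\succeq-\epsilon_0e$. The claim follows because $2\Gamma\epsilon_0+2\epsilon/3=\epsilon$.

In the second case, suppose that $x$ solves $(P_t)$. Then $u=(x/\xi,\,1-\operatorname{tr}(x)/\xi)\succeq0$ has trace one, and $M(t)u\succeq2\epsilon_0e$. This gives the contradiction $0\le\langle u,z\rangle\le1-2\epsilon_0\operatorname{tr}(y)\le-1$. $\square$

### 3.2. The algorithm

Write $\lambda_i=\lambda_i(p,q)$ and $\log_+=\max\{\log,0\}$. We measure the progress of a pair, and its deficit below a level $\mu>0$, by
$$\Psi(p,q):=\sum_{i=1}^r\frac{\log\lambda_i}{\sqrt i},\qquad \Phi_\mu(p,q):=\sum_{i=1}^r\frac{\log_+(\mu/\lambda_i)}{\sqrt i}.$$
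The deficit is continuous in $\mu$ and takes all nonnegative values.

The iterates may be far from any central path, so a step raises only the smallest $\lambda_i$. Let $\sigma=\sigma(p,q)$ be the unique solution of
$$\sum_{i=1}^r\Big(1-\sqrt{\lambda_i/\sigma}\Big)_+^2=\frac1{16}.\tag{4}$$
With $w$ the NT-scaling point of $p$ and $q$, set
$$v:=\frac{P(w^{-1/2})p}{\sqrt\sigma}=\frac{P(w^{1/2})q}{\sqrt\sigma},\qquad d_p:=\frac{P(w^{-1/2})\Delta p}{\sqrt\sigma},\qquad d_q:=\frac{P(w^{1/2})\Delta q}{\sqrt\sigma}.$$
The directions $\Delta p=(\Delta u,\Delta s)$ and $\Delta q=(\Delta z,\Delta y)$ solve
$$\Delta s=M(t)\Delta u,\qquad \Delta z=-M(t)^*\Delta y,\qquad d_p+d_q=2(e-v)_+.\tag{5}$$
The first two equations place $d_p$ and $d_q$ in subspaces that are orthogonal complements. Hence (5) has a unique solution.

A *cell* is a tuple $\mathcal C=([\alpha,\beta],p,q)$ with $0\le\alpha<\beta\le1$, $p\in\mathcal P(\alpha)$ and $q\in\mathcal D(\beta)$. By (2), its pair is feasible for every $t\in[\alpha,\beta]$. We write $\Psi(\mathcal C)=\Psi(p,q)$.

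The method is stated in Fig. 1. The procedure SPLIT divides the interval of a cell among one *middle* cell and at most two *side* cells.

```
Algorithm 1: parametric infeasible IPM
Input: accuracy ε; number of binary digits k ≥ 1.
  U := √r · max{1, Λ/k};   J := ⌈log₂(3k)⌉;
  run SPLIT(([0,1], p⁰, q⁰), J) and consider the returned cells;
  α* := largest right endpoint of a cell with terminal q (0 if none);
  β* := smallest left endpoint of a cell with terminal p (1 if none).

PROBE(t, p̄, q̄, D)
  choose μ with Φ_μ(p̄, q̄) = 20D;
  (p, q) := (p̄, q̄);   s := e + M(t)u;   z := e − M(t)*y;
  while σ(p, q) ≤ μ do (p, q) := (p, q) + (Δp, Δq), using (5);
  p̂ := (p̄ + p)/2;   q̂ := (q̄ + q)/2;
  if Ψ(p̂, q̄) ≥ Ψ(p̄, q̂) return (right, p̂) else return (left, q̂).

SPLIT(([α,β], p, q), j)
  1. if j = 0, form the two halves of [α,β], both with the pair (p, q);
     otherwise apply SPLIT(·, j−1) to the cell, and replace the
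     resulting middle cell by the output of SPLIT(·, j−1) on it.
     Let α = t(0) < ... < t(n) = β be the endpoints of these cells.
  2. label t(0) left and t(n) right;
     for 0 < i < n, label t(i) by PROBE(t(i), p, q, 2^(j+1)·U).
  3. choose i with t(i) labelled left and t(i+1) labelled right;
     return the cell of step 1 on [t(i), t(i+1)] as the middle cell;
     if i > 0, return the side cell ([α, t(i)], p, q̂),
        with q̂ from the probe at t(i);
     if i+1 < n, return the side cell ([t(i+1), β], p̂, q),
        with p̂ from the probe at t(i+1).
```

Fig. 1: Algorithm 1

## 4. Analysis of the algorithm

We begin with the effect of a single full NT-step.

**Lemma 4.1.** *Let $p,q\succ0$, and let $p^+=p+\Delta p$ and $q^+=q+\Delta q$ be given by (5). Then $p^+,q^+\succ0$, and for every $\mu\ge\sigma(p,q)$,*
$$\Phi_\mu(p^+,q^+)\le\Phi_\mu(p,q)-\tfrac25.$$

**Proof.** Put $h=(e-v)_+$, $\hat v=v+h$ and $g=\frac12(d_p-d_q)$. Since $\lambda_i=\sigma\lambda_i(v)^2$, equation (4) gives $\|h\|=\frac14$. Orthogonality of $d_p$ and $d_q$ gives $\|g\|=\frac14$. We have
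$$\hat v\succeq e,\qquad v+d_p=\hat v+g,\qquad v+d_q=\hat v-g.$$
Thus $\hat v\pm g\succeq\frac34e$, which proves $p^+,q^+\succ0$. Moreover,
$$\lambda_i^+:=\lambda_i(p^+,q^+)=\sigma\lambda_i(\hat v+g,\hat v-g).$$

To first order, the perturbation $\pm g$ is an automorphism of the cone. Let $a=L(\hat v)^{-1}g$. Then $a\circ\hat v=g$ and $\|L(a)\|\le\|a\|\le\frac14$. Expanding the exponential gives
$$\exp(\pm L(a))\hat v=\hat v\pm g+a\circ g^{\pm},\qquad g^\pm:=\sum_{j\ge2}\frac{(\pm1)^j}{j!}L(a)^{j-2}g,$$
where $\|g^\pm\|\le0.55\|g\|$.

Let $R^\pm=(a\circ g^\pm)_+$. Let $f^\pm$ be the idempotent belonging to the positive eigenvalues of $a\circ g^\pm$. Then
$$\operatorname{tr}(R^\pm)=\langle f^\pm\circ a,g^\pm\rangle\le\|a\|\,\|g^\pm\|\le\frac{0.55}{16}.$$
Define $\tilde\lambda_i=\sigma\lambda_i(\hat v+g+R^+,\hat v-g+R^-)$. The two arguments dominate $\hat v\pm g$. They also dominate $\exp(\pm L(a))\hat v=P(\exp(\pm a/2))\hat v$. By Lemma 2.1,
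$$\tilde\lambda_i\ge\lambda_i^+,\qquad \tilde\lambda_i\ge\sigma\lambda_i(\hat v)^2=\max\{\lambda_i,\sigma\}.$$
The numbers $\eta_i=\log(\tilde\lambda_i/\lambda_i^+)$ are therefore nonnegative. By concavity of $\log\det$,
$$\sum_i\eta_i=\sum_\pm\log\frac{\det(\hat v\pm g+R^\pm)}{\det(\hat v\pm g)}\le\frac43\sum_\pm\operatorname{tr}(R^\pm)<\frac1{10}.$$
For $\mu\ge\sigma$ we obtain
$$\log_+\frac\mu{\lambda_i^+}\le\log_+\frac{\mu}{\max\{\lambda_i,\sigma\}}+\eta_i=\log_+\frac\mu{\lambda_i}-\log_+\frac\sigma{\lambda_i}+\eta_i.$$
Hence $\Phi_\mu(p^+,q^+)\le\Phi_\mu(p,q)-\Phi_\sigma(p,q)+\frac1{10}$.

It remains to show that $\Phi_\sigma(p,q)\ge\frac12$. Let $h_i=(1-\lambda_i(v))_+$ and $S=\sum_ih_i/\sqrt i$. The $h_i$ are nonincreasing, so $\sqrt i\,h_i\le S$. Consequently $\frac1{16}=\sum_ih_i^2\le S^2$. Since $\log_+(\sigma/\lambda_i)\ge2h_i$, we get $\Phi_\sigma(p,q)\ge2S\ge\frac12$. $\square$

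### 4.1. Lower bound for the one-sided progress

By (2), a primal point computed at $t$ can be used to the right of $t$, and a dual point to the left. The next lemma shows that one of them gives substantial progress even when it is paired with the old point of the other side.

**Lemma 4.2.** *Let $\bar p,\bar q,p,q\succ0$ and $\lambda_1(p,q)\ge\mu/2$. Put $\hat p=\frac12(\bar p+p)$ and $\hat q=\frac12(\bar q+q)$. Then*
$$\max\{\Psi(\hat p,\bar q),\Psi(\bar p,\hat q)\}\ge\Psi(\bar p,\bar q)+\tfrac14\Phi_\mu(\bar p,\bar q)-4\sqrt r.$$

**Proof.** Write $\bar\lambda_i$, $\bar\Psi$ and $\bar\Phi$ for the values of $\lambda_i$, $\Psi$ and $\Phi_\mu$ at $(\bar p,\bar q)$. Consider the chain
$$a_1=\bar p\ \preceq\ a_2=\bar p+\mu(\bar q+q)^{-1}\ \preceq\ a_3=\bar p+\mu\bar q^{-1}.$$
Since $P(\bar p^{-1/2})a_3=e+\mu(P(\bar p^{1/2})\bar q)^{-1}$, we have $\ell_i(a_1,a_3)=\log(1+\mu/\bar\lambda_i)$. Using $\sum_ii^{-1/2}\le2\sqrt r$, we get
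$$\rho(a_1,a_3)\le\bar\Phi+2\sqrt r\log2.\tag{6}$$

By hypothesis, $\mu(\bar q+q)^{-1}\preceq\mu q^{-1}\preceq2p$. Together with the definitions of $a_2$ and $a_3$, this gives
$$\hat p\succeq\tfrac14a_2,\qquad \bar q\succeq\mu a_3^{-1},\qquad \hat q\succeq\tfrac\mu2a_2^{-1}.$$
Therefore
$$\lambda_i(\hat p,\bar q)\ge\tfrac\mu4\exp(-\ell_i(a_2,a_3)),\qquad \lambda_i(\bar p,\hat q)\ge\tfrac\mu2\exp(-\ell_i(a_1,a_2)).$$
Both left-hand sides are also at least $\bar\lambda_i/2$, because $\hat p\succeq\bar p/2$ and $\hat q\succeq\bar q/2$. As the $\ell_i$ are nonnegative, it follows that
$$\log\lambda_i(\hat p,\bar q)\ge\log\max\{\bar\lambda_i,\mu\}-\ell_i(a_2,a_3)-\log4.$$
The same bound holds for $(\bar p,\hat q)$ with $\ell_i(a_1,a_2)$. Summing with the weights $i^{-1/2}$, we find
$$\max\{\Psi(\hat p,\bar q),\Psi(\bar p,\hat q)\}\ge\bar\Psi+\bar\Phi-\min\{\rho(a_1,a_2),\rho(a_2,a_3)\}-2\sqrt r\log4.$$
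By Lemma 2.3 and (6), the minimum is at most $(\bar\Phi+2\sqrt r\log2)/\sqrt2$. The lemma follows from $1-1/\sqrt2>\frac14$ and $\sqrt2\log2+2\log4<4$. $\square$

**Corollary 1.** *Let $\bar p\in\mathcal P(t)$, $\bar q\in\mathcal D(t)$ and $D\ge\sqrt r$. Then PROBE$(t,\bar p,\bar q,D)$ takes at most $50D$ full NT-steps. It returns either*

- *the label right and $\hat p\in\mathcal P(t)$ with $\Psi(\hat p,\bar q)\ge\Psi(\bar p,\bar q)+D$, or*
- *the label left and $\hat q\in\mathcal D(t)$ with $\Psi(\bar p,\hat q)\ge\Psi(\bar p,\bar q)+D$.*

**Proof.** Resetting $s$ and $z$ can only increase $p$ and $q$, so the loop starts with $\Phi_\mu\le20D$. By (5) and Lemma 4.1, each step stays in $\mathcal P(t)\times\mathcal D(t)$ and lowers the nonnegative quantity $\Phi_\mu$ by at least $\frac25$. Hence there are at most $50D$ steps.

On exit, (4) gives $\lambda_1(p,q)\ge\frac9{16}\sigma>\mu/2$. By Lemma 4.2 the gain is at least $5D-4\sqrt r\ge D$. Convexity gives $\hat p\in\mathcal P(t)$ and $\hat q\in\mathcal D(t)$. $\square$

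### 4.2. Analysis of the recursion

A short probe need not reveal on which side of it $t^*$ lies. We therefore count shrinking an interval and improving its pair as two forms of the same progress. The *height* of $\mathcal C=([\alpha,\beta],p,q)$ is
$$H(\mathcal C):=\frac{\Psi(\mathcal C)}U+\log_2\frac1{\beta-\alpha}.$$

**Lemma 4.3.** *SPLIT$(\mathcal C,j)$ returns cells whose intervals subdivide that of $\mathcal C$. Moreover:*

1. *the middle cell has height at least $H(\mathcal C)+2^j$;*
2. *every side cell has $\Psi\ge\Psi(\mathcal C)+2^{j+1}U$;*
3. *the call takes at most $400(j+1)2^jU$ full NT-steps.*

**Proof.** We use induction on $j$. We first claim that step 1 produces at most five cells, each of height at least $H(\mathcal C)+2^j$. For $j=0$ this holds because the length is halved.

Let $j\ge1$. The first recursive call gives a middle cell $\mathcal C'$ with $H(\mathcal C')\ge H(\mathcal C)+2^{j-1}$. Its side cells gain at least $2^jU$ in $\Psi$ and are no longer than $\mathcal C$. Their heights are therefore at least $H(\mathcal C)+2^j$. In the same way, all cells returned by the second call have height at least $H(\mathcal C')+2^{j-1}$. This proves the claim.

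Corollary 1 applies to the probes in step 2, because the pair of $\mathcal C$ is feasible on the whole interval and $U\ge\sqrt r$. The labels begin with left and end with right, so the index in step 3 exists. The middle cell is one of the cells of step 1, which proves statement 1. By Corollary 1, the side cells are indeed cells and satisfy statement 2.

There are at most four probes, each with at most $50\cdot2^{j+1}U$ steps. The worst-case number of steps $T_j$ thus satisfies
$$T_j\le2T_{j-1}+400\cdot2^jU,\qquad T_{-1}=0.$$
This gives statement 3. $\square$

### 4.3. Complexity of the algorithm

**Lemma 4.4.** *If a cell with pair $(p,q)$ satisfies $\Psi(p,q)\ge\Psi(p^0,q^0)+2\sqrt r\,\Lambda$, then $p$ or $q$ is terminal.*

**Proof.** Let $W=\sum_ii^{-1/2}\le2\sqrt r$. The weights decrease while the numbers $\log\lambda_i(p,q)$ increase. Chebyshev's sum inequality and the concavity of the logarithm give
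$$\log\frac{\langle p,q\rangle}r\ge\frac1r\sum_i\log\lambda_i(p,q)\ge\frac{\Psi(p,q)}W\ge\log\frac1{4r}+\Lambda=\log\frac2{r\epsilon_0}.$$
By (3), $\operatorname{tr}(u)+\operatorname{tr}(y)\ge2/\epsilon_0$. $\square$

We can now prove the main result.

**Theorem 4.5.** *Assume (1), let $\Gamma$, $\epsilon$, $r$ and $\Lambda$ be as in Section 1, and let $k\ge1$ be an integer. After at most*
$$2400\,\sqrt r\,\max\{k,\Lambda\}\,\log_2(12k)$$
*full NT-steps, Algorithm 1 returns $\alpha^*,\beta^*\in[0,1]$ with $\beta^*\le\alpha^*+2^{-k}$. It certifies that $(P_{\alpha^*})$ is infeasible unless $\alpha^*=0$, and it provides an $\epsilon$-solution of $(P_{\beta^*})$ unless $\beta^*=1$.*

*Consequently, if $(P_1)$ is feasible, a number $t\le t^*+2^{-k}$ and an $\epsilon$-solution of $(P_t)$ can be found in $O(\sqrt r\,(k+\Lambda)\log(2k))$ full NT-steps. For $k=\lceil\log_2(2/\epsilon)\rceil$ this is $O(\sqrt r\,\Lambda\log\Lambda)$.*

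**Proof.** We have $3k\le2^J<6k$ and $kU=\sqrt r\max\{k,\Lambda\}$. The number of steps follows from Lemma 4.3.

Each returned side cell has gained at least $2^{J+1}U\ge2\sqrt r\,\Lambda$ in $\Psi$. If the middle cell is longer than $2^{-k}$, its height shows that it has gained at least $(2^J-k)U\ge2\sqrt r\,\Lambda$. By Lemma 4.4, a returned cell without a terminal point must therefore be the middle cell, and must have length at most $2^{-k}$.

If $\alpha^*<\beta^*$, then $[\alpha^*,\beta^*]$ is a union of intervals of returned cells. By the definition of $\alpha^*$ and $\beta^*$, none of these cells has a terminal point. Hence $\beta^*\le\alpha^*+2^{-k}$ in all cases. Lemma 3.1 supplies the certificate and the $\epsilon$-solution.

For the second part, run the algorithm with $k+1$ digits on the family $(P_{\min\{2t,1\}})$. Then $\alpha^*\le t^*/2$, so $\beta^*\le t^*/2+2^{-k-1}<1$. Take $t=\min\{2\beta^*,1\}$. $\square$

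The algorithm makes fewer than $48k$ probes. Apart from its NT-steps, each probe needs a bounded number of spectral decompositions and evaluates the data at one value of $t$.

### 4.4. Cone angles and generalized eigenvalues

**Corollary 2.** *Suppose that $Ax=b$ has a solution $x\in Q_\theta$ with $\operatorname{tr}(x)\le\xi$. Let $t^*$ be the least $t\in[0,1]$ for which such a solution satisfies $\cot(\theta_j)\|\bar x^j\|\le tx_0^j$ for all $j$. Let $\Gamma$ and $\Lambda$ be as in Section 1 for $K_1=K_2=Q_\theta$, $c(t)=0$ and $(C(t)x)^j=(tx_0^j;\bar x^j)$. Then $O(\sqrt N\,\Lambda\log\Lambda)$ full NT-steps yield $t\le t^*+\epsilon$ and $x\in Q_\theta$ with*
$$\operatorname{tr}(x)\le\xi,\qquad\|Ax-b\|\le\epsilon,\qquad \cot(\theta_j)\|\bar x^j\|\le tx_0^j+\epsilon\quad(j=1,\dots,N).$$

**Proof.** Condition (1) holds because $x_0^j\ge0$ on $Q_\theta$. Apply Theorem 4.5 with $r=4N+3$. $\square$

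Under the customary assumptions for generalized eigenvalue problems, the output can be made exactly feasible. Let $\mathcal A,\mathcal B$ be affine maps from a Euclidean space into one Euclidean Jordan algebra, and let $\mathcal G$ be an affine map into another. Let $n$ be the sum of the two ranks. Put
$$Z=\{\zeta:\|\zeta\|\le1,\ \mathcal G(\zeta)\succeq0\},\qquad f(\zeta)=\min\{\lambda:\lambda\mathcal B(\zeta)\succeq\mathcal A(\zeta)\}.$$
For symmetric matrices, $f$ is the largest generalized eigenvalue. For diagonal matrices, it is a maximum of linear-fractional functions.

**Corollary 3.** *Let $\kappa\ge2$ be known. Suppose that $\mathcal A,\mathcal B,\mathcal G$ have norm at most $\kappa$ on the unit ball, that $\mathcal G(0)\succeq e/\kappa$, and that $\mathcal B\succeq e/\kappa$ on $Z$. For $0<\epsilon\le1$, a point $\zeta'\in Z$ with $f(\zeta')\le\min_Zf+\epsilon$ can be found in*
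$$O(\sqrt n\,\Lambda'\log\Lambda')$$
*full NT-steps, where $\Lambda'=\log(4n\kappa/\epsilon)$.*

**Proof.** On $Z$ we have $|f|\le\kappa^2$. Put $\lambda(t)=\kappa^2(2t-1)$. Use the variables $(\zeta_0;\zeta)\in Q_{\pi/4}$ and $X\succeq0$, with the constraints
$$\zeta_0=1,\qquad X=\mathcal B(\zeta),\qquad \lambda(t)X-\mathcal A(\zeta)\succeq0,\qquad \mathcal G(\zeta)\succeq0.$$
This family satisfies (1), and the trace bound with $\xi=2+n\kappa$ is redundant. Also $r\le2n+5$, $\Gamma$ can be taken polynomial in $n\kappa$, and $\lambda(t^*)=\min_Zf$.

Apply Theorem 4.5 with accuracy $\eta=\epsilon/(6\kappa^5)$. We obtain $\lambda\in[-\kappa^2,\kappa^2]$ with $\lambda\le\min_Zf+2\kappa^2\eta$, and a point $\zeta$ with
$$\|\zeta\|\le1+\eta,\qquad \mathcal G(\zeta)\succeq-\eta e,\qquad \lambda\mathcal B(\zeta)-\mathcal A(\zeta)\succeq-(1+\kappa^2)\eta e.$$
Then $\zeta'=(1-\kappa\eta)\zeta$ lies in $Z$. Since $\lambda\mathcal B(0)-\mathcal A(0)\succeq-(\kappa^3+\kappa)e$, we have
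$$\lambda\mathcal B(\zeta')-\mathcal A(\zeta')\succeq-(1+\kappa^2)^2\eta e\succeq-4\kappa^5\eta\,\mathcal B(\zeta').$$
Thus $f(\zeta')\le\lambda+4\kappa^5\eta\le\min_Zf+\epsilon$. $\square$

The following example shows that short steps along the usual path of centers cannot give this bound.

**Example 1.** Let $0<\delta\le(16n)^{-2}$, and minimize $\max_{i\le n}(i/n-\delta/\zeta_i)$ over $[\delta/2,1]^n$. The optimal value is $-1$. After centering and scaling the box, Corollary 3 reaches a value at most $0$ in $O(\sqrt n\log\frac1\delta\log\log\frac1\delta)$ steps.

The analytic center $\zeta(t)$ of the level set maximizes
$$\sum_{i=1}^n\Big[\log(\zeta_i-\tfrac\delta2)+\log(1-\zeta_i)+\log\big((t-\tfrac in)\zeta_i+\delta\big)\Big].$$
For $t\ge i/n$ the $i$th term is increasing at $\frac12$, so $\zeta_i(t)\ge\frac12$. For $t\le(i-1)/n$, feasibility forces $\zeta_i(t)<n\delta$.

Consider iterates $(t,\zeta)$ that start with $t\ge1$ and end with objective value at most $0$. Suppose that each coordinate stays within a factor $2$ of its value at $\zeta(t)$, and changes by a factor of at most $2$ per step. These conditions hold for short-step methods.

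Coordinate $i$ falls from at least $\frac14$ to at most $n\delta$. It therefore lies in $(2n\delta,\frac14)$ for at least $\log_2\frac1{16n\delta}$ iterates. All these iterates have $(i-1)/n<t<i/n$, so they are distinct for different $i$. The total number of iterates is at least $\frac n2\log_2\frac1\delta$.

## 5. Conclusion

For bounded problems over symmetric cones that satisfy the monotonicity condition (1), the least feasible parameter can be found to accuracy $\epsilon$, with residuals at most $\epsilon$, in $O(\sqrt r\,\Lambda\log\Lambda)$ full NT-steps. This covers the angles of circular cones and, under the assumptions of Corollary 3, generalized eigenvalue and linear-fractional problems with exactly feasible output. The bound exceeds the standard one for a single convex problem by the factor $\log\Lambda$. We do not know whether this factor can be removed. The proof uses the spectral theory of Jordan algebras, and the extension to general self-concordant barriers is also left open.
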